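# Cross-validation under dependent censoring: a half-derivative threshold for log-Gaussian hazards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifetime and its censoring time are linked by an unknown smooth copula with positive partial derivatives. There are no covariates, and follow-up is bounded. Suppose that the two marginal log hazards are independent Gaussian processes of Riemann–Liouville type, with smoothness $\alpha$ and $\beta$. If $|\alpha-\beta|<1/2$, no two such copulas can be told apart with certainty, even from the exact distribution of the data. If $\alpha-\beta>1/2$, least-squares cross-validation with a kernel of order at least $\alpha+1$ consistently estimates the cross-ratio along the diagonal. For Archimedean copulas it also recovers the lifetime distribution and density. For an unknown analytic generator the error is at most $n^{-(\alpha-\beta-1/2)/(2\alpha+1)+o(1)}$, and this exponent cannot be improved even within the Clayton family.

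*Key words and phrases.* Dependent censoring, competing risks, cross-validation, kernel density estimation, copula, optimal rate.

## 1. Introduction

Kernel estimators for right-censored data usually rest on the assumption that censoring is independent of the lifetime. Tsiatis (1975) showed that, without further restrictions, the data cannot refute this assumption. The known remedies add structure of several kinds:

- a known copula [Zheng and Klein (1995), Rivest and Wells (2001)];
- known, equal or parametric marginals [Schwarz, Jongbloed and Van Keilegom (2013), Czado and Van Keilegom (2023), Lo and Wilke (2022)];
- covariates [Heckman and Honoré (1989), Abbring and van den Berg (2003), Tedesco (2026)].

This paper asks how much can be learned from the smoothness of the marginals.

The question comes from a comparison made by Marron and Padgett (1987). The Kaplan–Meier kernel estimator corrects for censoring and then smooths. The estimator of Blum and Susarla (1980) does these things in the opposite order. Marron and Padgett found that the two have the same asymptotic variance, but that the censoring distribution enters the bias of the second. They proposed choosing between them by cross-validation. Under dependent censoring the extra bias term appears in both estimators, and the weight that removes it is determined by the dependence. Cross-validation over weights may therefore estimate the dependence itself. We show that it does so when the lifetime hazard is sufficiently smoother than the censoring hazard.

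Section 2 describes the estimators and the smooth copulas considered, which we call regular. It also defines a model in which the marginal log hazards are independent Gaussian processes with smoothness $\alpha$ and $\beta$. In Section 3 it is shown that Tsiatis's conclusion persists in this model when $|\alpha-\beta|<1/2$, and a lower bound is given for larger differences. In Section 4 it is shown that cross-validation is consistent when $\alpha-\beta>1/2$, provided the kernel has high enough order. For an unknown analytic Archimedean generator it attains the exponent of the lower bound without knowing $\alpha$ or $\beta$. The proofs are in Section 5.

The range $1/2<\alpha-\beta<1$ is of particular interest. There the copula is not identifiable in the usual sense, because every model has an observationally equivalent rival with marginals of the same smoothness. Cross-validation nevertheless finds the right cross-ratio for almost every pair of marginals.

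Separating a rough regressor from a smooth trend is a familiar idea in partially linear models [Speckman (1988)]. The closest earlier result known to us is that of Datta and Stein (2025). They found a half-derivative threshold, in one dimension, for the slope of a linear regression between observed Gaussian processes. In our problem neither process is observed, the regressor is a nonlinear functional of both, and the slope is an unknown function. The rate and the automatic choice of scale must also be determined.

For copulas that are not Archimedean we recover only the diagonal cross-ratio. Consistency at $|\alpha-\beta|=1/2$ is not settled here.

## 2. The model and the estimators

Let $X^0$ be the lifetime and $U$ the censoring time, and let follow-up end at time 1. The data are $n$ independent copies of $(X,\Delta)$, where $X=\min(X^0,U)$ and $\Delta=1_{[X^0\le\min(U,1)]}$. A value $X>1$ is recorded only as exceeding 1.

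Let $a$ and $b$ be the marginal log hazards of $X^0$ and $U$ on $[0,1]$. Put
$$A(t)=\int_0^te^a,\qquad B(t)=\int_0^te^b,\qquad S=e^{-A},\qquad f=-S'.$$
The survival copula is written through a function $\Phi$, so that
$$P[X^0>x,\ U>y]=\exp\{-\Phi(A(x),B(y))\},\qquad \Phi(x,0)=x,\quad \Phi(0,y)=y.$$
It is called *regular* if $\Phi$ is infinitely differentiable on $[0,\infty)^2$ and the partial derivatives $\Phi_1,\Phi_2$ are positive. Examples are the Clayton copulas with nonnegative dependence, the Frank copulas, and the Farlie–Gumbel–Morgenstern copulas with parameter in $(-1,1)$. The Gumbel and Gaussian copulas are not regular.

Let $L(t)=-\log P[X>t]$. Let $u$ and $v$ be the subdensities on $[0,1]$ of the uncensored and censored observations. Then
$$L=\Phi(A,B),\qquad \log u=a+\Psi(A,B),\qquad \log v=b+\Psi^\circ(A,B),\tag{2.1}$$
where $\Psi=\log\Phi_1-\Phi$ and $\Psi^\circ=\log\Phi_2-\Phi$. Denote the distribution of one observation by $P(\Phi,a,b)$.

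The cross-ratio $\theta(t)$ of Clayton (1978) and Oakes (1989) is the hazard of $X^0$ at $t$ given $U=t$, divided by its hazard given $U>t$. It equals 1 under independence. With all derivatives evaluated at $(A(t),B(t))$,
$$\theta=1-\frac{\Phi_{12}}{\Phi_1\Phi_2},\qquad\text{so that}\qquad \Psi_2=-\theta\,\Phi_2.\tag{2.2}$$

A regular copula is *Archimedean* if $\chi(\Phi(x,y))=\chi(x)+\chi(y)$ for an infinitely differentiable $\chi$ with $\chi(0)=0$, $\chi'(0)=1$ and $\chi'>0$. We call it *analytic Archimedean* if $\chi$ is real analytic on $[0,\infty)$. With $R(\ell)=\ell+\log\chi'(\ell)$, (2.1) gives
$$\log u=a+\log\chi'(A)-R(L),\qquad \theta=R'(L).\tag{2.3}$$
Hence, as in Rivest and Wells (2001),
$$\chi(A(t))=\int_0^te^{R(L)}u,\qquad f=u\,e^{R(L)-R(A)}.\tag{2.4}$$
The Clayton copula with constant cross-ratio $c\ge1$ has $R(\ell)=c\ell$.

A function is said to have *smoothness* $\sigma$ if it is Hölder of every order less than $\sigma$. The Hölder norm of order $r$ is written $\|\cdot\|_r$. In the *Gaussian model* with indices $\alpha,\beta>0$,
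$$\begin{aligned}a(t)&=a_0(t)+\sigma_1\Big[\sum_{j=0}^k\xi_jt^j+\int_0^t(t-s)^{\alpha-1/2}\,dW(s)\Big],\\ b(t)&=b_0(t)+\sigma_2\Big[\sum_{j=0}^k\xi'_jt^j+\int_0^t(t-s)^{\beta-1/2}\,dW'(s)\Big].\end{aligned}\tag{2.5}$$
Here $a_0,b_0$ are fixed infinitely differentiable functions, $\sigma_1,\sigma_2>0$, and $k\ge\max(\alpha,\beta)+1$. The standard normal variables $\xi_j,\xi_j'$ and the Brownian motions $W,W'$ are all independent. The pair $(a,b)$ is drawn once, and the sample is then drawn from $P(\Phi,a,b)$.

Such processes are standard priors for functions of given smoothness [van der Vaart and van Zanten (2008)]. The two stochastic integrals, extended by zero to $t<0$, almost surely have smoothness $\alpha$ and $\beta$.

To define the estimators, take $n=2N$. Let $e^{-\hat L}$ be the empirical survival function of $X_{N+1},\dots,X_{2N}$. Let $K$ be an infinitely differentiable kernel on $[-1,1]$ of order $m$, that is, $\int K=1$ and $\int x^jK(x)\,dx=0$ for $0<j<m$. Put $K_h=h^{-1}K(\cdot/h)$, $h_0=n^{-1/(2m)}$ and $J=[h_0,1-h_0]$. For a function $\gamma$, define
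$$k_{\gamma,h}(x,t)=1_J(x)\,K_h(x-t)\exp\Big\{\int_{\hat L(x)}^{\hat L(t)}\gamma\Big\},\qquad \hat u_{\gamma,h}(x)=\frac1N\sum_{j=1}^N\Delta_j\,k_{\gamma,h}(x,X_j).\tag{2.6}$$
The choice $\gamma\equiv0$ gives the numerator of the Blum–Susarla estimator. The choice $\gamma\equiv1$ weights each observation by the inverse of the fraction at risk, which removes independent censoring before smoothing. The general form is a multiplicative correction in the sense of Hjort and Glad (1995).

A choice $(\hat\gamma,\hat h)$ yields $\hat\theta=\hat\gamma(\hat L)$. For Archimedean copulas we also put
$$\hat R(\ell)=\int_0^\ell\hat\gamma,\qquad \hat\chi(\ell)=\int_0^\ell e^{\hat R(s)-s}\,ds.$$
Let $\hat A(t)$ be the largest $\ell\in[0,\hat L(1)]$ such that
$$\hat\chi(\ell)\le N^{-1}\sum_{j=1}^N\Delta_j1_{[X_j\le t]}\,e^{\hat R(\hat L(X_j))}.$$
Following (2.4), define
$$\hat S=e^{-\hat A},\qquad \hat f=\hat u_{\hat\gamma,\hat h}\,e^{\hat R(\hat L)-\hat R(\hat A)}.$$
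Any estimators of $\theta$, $S$ and $f$ are assessed by
$$D_1=\|\hat\theta-\theta\|_{L^2[0,1]},\qquad D_2=\sup_{[0,1]}|\hat S-S|,\qquad D_3=\|\hat f-f\|_{L^2(J)}.$$

## 3. Limits on estimation

In the Gaussian model, $P(\Phi,a,b)$ is a random distribution. Denote its law by $\Pi_\Phi$.

**Theorem 3.1.** *Let $\Phi$ and $\tilde\Phi$ be regular.*

(i) *Let $a,b$ be fixed functions of smoothness $\alpha,\beta>0$, with $|\alpha-\beta|<1$. Then $P(\Phi,a,b)=P(\tilde\Phi,\tilde a,\tilde b)$ for some $\tilde a,\tilde b$ of smoothness $\alpha,\beta$.*

(ii) *In the Gaussian model with $|\alpha-\beta|<1/2$, the laws $\Pi_\Phi$ and $\Pi_{\tilde\Phi}$ are mutually absolutely continuous. Moreover, no estimator of $\theta$, or of $S(t)$ for a given $t\in(0,1]$, is consistent under two different Clayton copulas.*

For $\alpha-\beta\ge1/2$, put
$$\tau_0=\frac{\alpha-\beta-1/2}{2\alpha+1}.$$
Let $\mathbb P_c$ be the joint law of the marginals and the sample in the Gaussian model, under the Clayton copula with cross-ratio $c$.

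**Theorem 3.2.** *Let $\alpha-\beta\ge1/2$, $\tau>\tau_0$ and $c\ge1$. There is a sequence $c_n\downarrow c$ such that, for any estimators and for $i=1,2,3$,*
$$\limsup_{n\to\infty}\ \big\{\mathbb P_c[D_i\le n^{-\tau}]+\mathbb P_{c_n}[D_i\le n^{-\tau}]\big\}\le1.$$

**Remark 3.1.** These bounds apply to estimators that know every constant in (2.5). Theorem 3.2 also allows them to know that the copula is Clayton.

## 4. Automatic selection of the weight and the bandwidth

Let $\mathcal H$ be the set of dyadic numbers $2^{-j}$ in $[n^{-1/2},h_0]$. Let $\mathcal G$ be the set of real polynomials of degree at most $d=\lceil\log^2n\rceil$ that are bounded by $d$ in absolute value on $[0,\hat L(1)]$. We take $(\hat\gamma,\hat h)$ to minimize, over $\mathcal G\times\mathcal H$, the criterion of Rudemo (1982) and Bowman (1984):
$$\mathrm{CV}(\gamma,h)=\int\hat u_{\gamma,h}^2-\frac{2}{N(N-1)}\sum_{i\ne j\le N}\Delta_i\Delta_j\,k_{\gamma,h}(X_i,X_j).$$

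Write $T_hg=K_h*g-g$. To motivate the conditions below, note from (2.1) and (2.2) that the leading part of the bias of $\hat u_{\gamma,h}$ is
$$u\,\{T_ha+(\gamma(L)-\theta)\,\Phi_2\,T_hB\}.$$
Its integrated square is smallest near $\gamma(L)=\theta$ if $T_ha$ and $T_hB$ are nearly orthogonal.

The first theorem concerns fixed marginals. In (A2) and (A3), $h$ is any sufficiently small dyadic number and $I\subset[h,1-h]$ is any interval.

(A1) The functions $a,b$ have smoothness $\alpha,\beta>0$, with $\beta+1/2<\alpha\le m-1$.

(A2) For some $c_1,c_2>0$, $\ c_1h^{2\beta+2}|I|\le\int_I(T_hB)^2\le c_2h^{2\beta+2}|I|$ whenever $|I|\ge h^{1/3}$.

(A3) For some $\kappa>0$, $\ |\int_IT_ha\,T_hB|\le h^{2\beta+2+\kappa}|I|^{1/2}$.

Condition (A2) says that the censoring hazard is nowhere smoother than $\beta$. If $\alpha>\beta+1$, then (A3) follows from (A1).

**Theorem 4.1.** *Assume* (A1)–(A3). *For every regular copula, $D_1=O_P(\log^{-2}n)$. If the copula is Archimedean, then $D_2$ and $D_3$ obey the same bound. If it is analytic Archimedean, then all three errors are $O_P(n^{-\tau})$ for some $\tau>0$.*

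**Theorem 4.2.** *In the Gaussian model with $\beta+1/2<\alpha\le m-1$, almost every $(a,b)$ satisfies* (A1)–(A3). *Moreover, for almost every $(a,b)$ and every analytic Archimedean copula,*
$$D_1+D_2+D_3=O_P(n^{-\tau})\qquad\text{for all }\tau<\tau_0.$$
*This holds uniformly over Clayton copulas with $c$ in a bounded set.*

**Remark 4.1.** By Theorem 3.2, the exponent $\tau_0$ is optimal. Nothing is lost in the exponent by not knowing the analytic generator or the two smoothness indices.

**Remark 4.2.** If $\alpha+1/2<\beta\le m-1$, apply cross-validation to the censored observations instead. This estimates $\theta$ and, in the Archimedean case, $R$ and hence $S$. Thus $|\alpha-\beta|=1/2$ is the threshold in both directions.

**Remark 4.3.** Under (A1)–(A3), reject independence when $\|\hat\theta-1\|_{L^2[0,1]}>1/\log n$. The probability of rejection tends to 0 under independence. It tends to 1 under every regular copula with $\theta\not\equiv1$.

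## 5. Proofs of theorems

Constants denoted by $C$ or $c_0$ are positive and may depend on $a$, $b$ and the copula. The results of Section 3 rest on two lemmas.

**Lemma 1.** *Let $\Phi,\tilde\Phi$ be regular and let $a,b$ have smoothness $\alpha,\beta$. There is a unique continuous pair $(\tilde a,\tilde b)$ with $P(\tilde\Phi,\tilde a,\tilde b)=P(\Phi,a,b)$. The functions $\tilde a-a$ and $\tilde b-b$ have smoothness $\min(\alpha,\beta)+1$. Their values at $t$ depend only on $a,b$ on $[0,t]$. For $j<\min(\alpha,\beta)+1$, their $j$th derivatives at 0 depend only on the derivatives of $a,b$ at 0 of order less than $j$.*

In the Gaussian model, call a random pair $(p_1+q_1,\ p_2+q_2)$ a *predictable shift* if the following hold.

- Each $p_i$ is a polynomial of degree at most $k$, whose coefficient of $t^j$ is a function of $(\xi_l,\xi_l')_{l<j}$.
- Each $q_i(t)$ is a function of all the $\xi_l,\xi'_l$ and of $W,W'$ on $[0,t]$.
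- Extended by zero to $t<0$, $q_1$ and $q_2$ are Hölder of fixed orders $r_1>\alpha+1/2$ and $r_2>\beta+1/2$.

The *size* of the shift is $\|q_1\|_{r_1}+\|q_2\|_{r_2}$ plus the sum of the absolute coefficients of $p_1$ and $p_2$.

**Lemma 2.** *After a predictable shift is added to $(a,b)$, its law is absolutely continuous with respect to the original law. If the sizes of a sequence of shifts tend to 0 in probability, the total variation distances between the two laws tend to 0.*

**Proof of Theorem 3.1.** Part (i) follows from Lemma 1, since $\min(\alpha,\beta)+1>\max(\alpha,\beta)$.

For (ii), choose a noninteger $r$ with $\max(\alpha,\beta)+1/2<r<\min(\alpha,\beta)+1$. Split each of $\tilde a-a$ and $\tilde b-b$ into its Taylor polynomial of degree $\lfloor r\rfloor$ at 0 and a remainder. By Lemma 1, this is a predictable shift. Since $P(\Phi,a,b)=P(\tilde\Phi,\tilde a,\tilde b)$, Lemma 2 gives $\Pi_\Phi\ll\Pi_{\tilde\Phi}$. The converse follows by symmetry.

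Now fix the distribution of the data. Let $a_c,b_c,A_c$ be the marginal quantities that produce it under the Clayton copula with cross-ratio $c$. By (2.3) and (2.4),
$$\int_0^{A_c(t)}e^{(c-1)\ell}\,d\ell=\int_0^te^{cL}u,\qquad a_c=\log u+cL-(c-1)A_c.\tag{5.1}$$
Similar formulas, with $v$ in place of $u$, hold for $b_c$. Since $L>A_c$ on $(0,1]$, differentiation gives
$$\frac{\partial A_c(t)}{\partial c}=e^{-(c-1)A_c(t)}\int_0^t(L-A_c)\,e^{cL}u>0,\qquad t>0.\tag{5.2}$$

Suppose that an estimator $\hat S(t)$ is consistent under both $c$ and $\tilde c$. The conditional probability of $|\hat S(t)-e^{-A_c(t)}|>\varepsilon$, given the distribution of the data, tends to 0 in probability under $c$. By absolute continuity it also does so under $\tilde c$. Hence $A_c(t)=A_{\tilde c}(t)$ almost surely, and (5.2) forces $c=\tilde c$. The argument for $\theta\equiv c$ is the same. □

**Proof of Theorem 3.2.** Choose $\tau'\in(\tau_0,\tau)$, and put
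$$\eta=n^{-\tau'},\qquad c_n=c+\eta,\qquad h=n^{-1/(2\alpha+1)}.$$
Choose nonintegers $r\in(\beta+1/2,\beta+1)$ and $r'>\alpha+1/2$ with $(r'-r)/(2\alpha+1)<\tau'$.

Draw $(a,b)$, and let $(\tilde a,\tilde b)$ produce under $c_n$ the distribution that $(a,b)$ produces under $c$. By (5.1), almost surely
$$\|\tilde a-a\|_r+\|\tilde b-b\|_r=O(\eta).$$
Write $\tilde a-a=p+q$, where $p$ is the Taylor polynomial of degree $\lfloor r\rfloor$ at 0, and extend $q$ by zero. Let $K^+$ be a smooth kernel on $[0,1]$ of order greater than $r$, and put
$$a^\dagger=a+p+K^+_h*q.$$
Then
$$\|a^\dagger-\tilde a\|_\infty=O(\eta h^r),\qquad \|K_h^+*q\|_{r'}=O(\eta h^{r-r'})\to0.$$

The kernel $K^+$ uses only past values. Hence $(a^\dagger-a,\tilde b-b)$ is a predictable shift whose size tends to 0. By Lemma 2, the law of $(a^\dagger,\tilde b)$ is within $o(1)$ of (2.5) in total variation.

By (2.1), the log likelihoods of one observation under $(c_n,a^\dagger,\tilde b)$ and $(c,a,b)$ differ uniformly by $O(\eta h^r)$. Since $n\eta^2h^{2r}\to0$, the Hellinger distance between the two laws of the whole sample tends to 0.

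It remains to compare the targets of estimation under these two models. The cross-ratios differ by $\eta$. By (5.2), the survival functions differ by at least $c_0\eta$ at $1/2$, and by $o(\eta)$ at $h_0$. Replacing $\tilde a$ by $a^\dagger$ changes these differences by only $o(\eta)$. The densities therefore differ by at least $c_0\eta$ in $L^2(J)$.

Since $n^{-\tau}=o(\eta)$, with probability tending to 1 no estimate is within $n^{-\tau}$ of both targets. Together with the two total variation bounds, this proves the theorem. □

**Proof of Lemma 1.** By (2.1), the two distributions agree exactly when
$$\tilde A'=u\,e^{-\tilde\Psi(\tilde A,\tilde B)},\qquad \tilde B'=v\,e^{-\tilde\Psi^\circ(\tilde A,\tilde B)},\qquad \tilde A(0)=\tilde B(0)=0.$$
This system has a unique local solution. Along it, the derivative of $e^{-\tilde\Phi(\tilde A,\tilde B)}$ is $-u-v$, so $\tilde\Phi(\tilde A,\tilde B)=L$. Since $\tilde\Phi(x,y)\ge\max(x,y)$, the solution stays bounded and extends to $[0,1]$.

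Repeated use of the equations shows that $\tilde A$ and $\tilde B$ have smoothness $\min(\alpha,\beta)+1$. The remaining claims follow from
$$\tilde a-a=\Psi(A,B)-\tilde\Psi(\tilde A,\tilde B),$$
from its analogue for $b$, and from differentiating the equations at 0. □

**Proof of Lemma 2.** We use a standard fact about fractional integration [Samko, Kilbas and Marichev (1993), Section 13]. Suppose $q$ vanishes on $(-\infty,0]$ and is Hölder of order $r>\alpha+1/2$. Then
$$q(t)=\int_0^t(t-s)^{\alpha-1/2}\varphi(s)\,ds,$$
where $\varphi$ is continuous, $\|\varphi\|_\infty\le C\|q\|_r$, and $\varphi(s)$ depends only on $q$ on $[0,s]$.

Represent $(\xi_j,\xi_j')$ as the increment of $(W,W')$ over $[j-k-1,\,j-k]$. A predictable shift then amounts to adding an adapted drift $\varphi$ to a planar Brownian motion on $[-k-1,1]$. The quantity $\int|\varphi|^2$ is bounded by a constant times the squared size.

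Stop the drift when $\int|\varphi|^2$ reaches a level $Q$. By Girsanov's theorem, the resulting process has a law absolutely continuous with respect to Wiener measure. By Pinsker's inequality, its total variation distance from Wiener measure is at most $Q^{1/2}/2$. It differs from the unstopped process with probability at most $P[\int|\varphi|^2\ge Q]$. Letting $Q\to\infty$ gives the first claim, and letting $Q\to0$ gives the second. □

We now turn to Section 4. Put $\zeta=(h/n)^{1/2}$. Bernstein's inequality on a grid of mesh $1/n$ shows that, with probability tending to 1,
$$\|\hat L-L\|_\infty\le n^{-1/2}\log n,\qquad |(\hat L-L)(t)-(\hat L-L)(x)|\le\zeta\log^2n\tag{5.3}$$
for all $h\in\mathcal H$ and $|t-x|\le h$. We condition on $\hat L$ and assume (5.3). In particular, $|\hat L(t)-\hat L(x)|\le Ch$ for such $t$ and $x$.

Write $Y\prec Z$, or $Y=O_\prec(Z)$, if for every $\varepsilon>0$ we have $|Y|\le n^\varepsilon Z$ with probability tending to 1. This is required simultaneously over $h\in\mathcal H$ and over the points and polynomials in question. Note that $h\le n^{-1/(2m)}$, so a positive power of $h$ absorbs these factors.

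For a polynomial $\delta$ of degree at most $d$, let $\|\delta\|$ be its norm in $L^2[0,\hat L(1)]$. We use the inequalities of Markov and Nikolskii [DeVore and Lorentz (1993)]. They show that each fixed derivative of $\delta$ is $O_\prec(\|\delta\|)$ on that interval, and within distance $n^{-c_0}$ of it. The Chebyshev coefficients of $\delta$ on that interval are also $O_\prec(\|\delta\|)$.

Next choose a comparison polynomial $\gamma_*\in\mathcal G$.

- In the analytic Archimedean case, Bernstein's approximation theorem gives $|\gamma_*-R'|\le Ce^{-c_0d}$ on $[0,L(1)+1]$. Put $\lambda=0$, $e=0$ and $\bar\alpha=\alpha$.
- Otherwise, $\theta\circ L^{-1}$ is Lipschitz. Extend it by a constant and apply Jackson's theorem on $[0,L(1)+1]$. Then $e=\gamma_*(L)-\theta$ satisfies $\|e\|_\infty\le C/d$. Put $\lambda=1$ and $\bar\alpha=\min(\alpha,\beta+1)$.

In both cases $\bar\alpha>\beta+1/2$. By (A1), we may assume that (A3) holds with $\prec$ in place of $\le$, for a positive $\kappa\in[\alpha-\beta-1,\ \alpha-\beta-1/2]$.

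Write $\delta=\gamma-\gamma_*$ and $h_1=n^{-1/(2\beta+2)}$. For $h\ge h_1$ we have $\zeta\le h^{\beta+3/2}$. Denote the conditional bias by
$$M_\gamma(x)=\int k_{\gamma,h}(x,t)u(t)\,dt-u(x)1_J(x),\qquad M_*=M_{\gamma_*}.$$
Norms of functions of $x$ are taken in $L^2$.

**Lemma 3.** *The following hold on $J$, also for complex $\delta$ whose Chebyshev coefficients are bounded by a fixed power of $\log n$:*
$$M_\gamma-M_*=u\,\Phi_2\,\delta(L)\,T_hB+O_\prec\big(\|\delta\|(h^{\beta+3/2}+\zeta)\big),\tag{5.4}$$
$$M_*=u\,T_ha+u\,\Phi_2\,e\,T_hB+O_\prec\big(h^{\alpha+1/2}+\lambda h^{\beta+3/2}+\zeta\big).\tag{5.5}$$
*In particular, $M_*\prec h^{\bar\alpha}+\zeta$ and $M_\gamma\prec h^{\beta+1/2}+\zeta$.*

**Lemma 4.** *After adding a quantity that does not depend on $(\gamma,h)$,*
$$\mathrm{CV}(\gamma,h)=\|M_\gamma\|^2+V_\gamma+Y_\gamma.$$
*Uniformly over $\mathcal G\times\mathcal H$, the following hold.*

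(a) *With probability tending to 1, $c_0/(nh)\le V_\gamma\le C/(nh)$.*

(b) $Y_{\gamma_*}\prec h^{1/2}\{h^{2\bar\alpha}+(nh)^{-1}\}$.

(c) *If $h\le h_1$, then $Y_\gamma\prec h^{1/2}(nh)^{-1}$.*

(d) *If $h\ge h_1$, then $V_\gamma+Y_\gamma-V_{\gamma_*}-Y_{\gamma_*}\prec\|\delta\|\,n^{-1/2}h^{\beta+1}$.*

(e) $\|\hat u_{\gamma,h}-u1_J-M_\gamma\|\prec(nh)^{-1/2}$.

**Proof of Theorem 4.1.** We use the normalization of CV in Lemma 4. All inequalities hold with probability tending to 1.

*Step 1: dependence of CV on $\gamma$.* Let $h\ge h_1$. Cut $J$ into intervals with lengths between $h^{1/3}$ and $2h^{1/3}$. On each of them, $\delta(L)^2$ varies by $O_\prec(h^{1/3}\|\delta\|^2)$. The function $L$ is bi-Lipschitz, and $L(J)$ differs from $[0,\hat L(1)]$ by a set of length $O(h_0)$. Hence (A2) gives
$$c_0h^{2\beta+2}\|\delta\|^2\le\int_J\delta(L)^2(T_hB)^2\le Ch^{2\beta+2}\|\delta\|^2.\tag{5.6}$$
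By (5.4), it follows that $\|M_\gamma-M_*\|^2\ge c_0h^{2\beta+2}\|\delta\|^2$.

Next, multiply (5.4) by (5.5) and integrate. This gives
$$\begin{aligned}\int M_*(M_\gamma-M_*)={}&\int_Ju^2\Phi_2\,\delta(L)\,T_ha\,T_hB+\int_Ju^2\Phi_2^2\,e\,\delta(L)\,(T_hB)^2\\&+O_\prec\big(\|\delta\|\{h^{\alpha+\beta+3/2}+\lambda h^{2\beta+5/2}+\zeta h^{\beta+1}\}\big).\end{aligned}$$

For the first integral we use the inequality of Young (1936): for $\sigma>1/2$,
$$\Big|\int w\,dG\Big|\le C\|w\|_\sigma\|G\|_{1/2}.$$
Take $w=u^2\Phi_2\delta(L)$, which has $\|w\|_\sigma\prec\|\delta\|$ for some $\sigma>1/2$. Take $G(t)=\int_{h_0}^tT_ha\,T_hB$. By (A3), the first integral is $O_\prec(\|\delta\|h^{2\beta+2+\kappa})$.

By the Schwarz inequality, (A2) and (5.6), the second integral is at most $C\|e\|_\infty\|\delta\|h^{2\beta+2}$ in absolute value. Combining these bounds with Lemma 4(d) gives
$$\mathrm{CV}(\gamma,h)-\mathrm{CV}(\gamma_*,h)\ge h^{2\beta+2}\big(c_0\|\delta\|^2-E_h\|\delta\|\big),\tag{5.7}$$
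where
$$E_h=C\|e\|_\infty+O_\prec\big(h^\kappa+\lambda h^{1/2}+n^{-1/2}h^{-\beta-1}\big).$$
In particular,
$$\min_\gamma\mathrm{CV}(\gamma,h)\ge \mathrm{CV}(\gamma_*,h)-O_\prec\big(\lambda h^{2\beta+2}+h^{2\beta+2+2\kappa}+n^{-1}\big).\tag{5.8}$$
The last term is $O_\prec(h^{2\bar\alpha}+n^{-1})$.

*Step 2: the bandwidth is not too small.* Put $h_*=n^{-1/(2\bar\alpha+1)}$. At the element of $\mathcal H$ nearest to $h_*$, Lemmas 3 and 4 give
$$\mathrm{CV}(\gamma_*,h)\prec(nh_*)^{-1}.\tag{5.9}$$
Fix $\varepsilon>0$ so small that $n^{-\varepsilon}h_*\ge h_1$. For $h\le n^{-\varepsilon}h_*$ we claim that
$$\min_\gamma\mathrm{CV}(\gamma,h)\ge c_0/(nh).$$
For $h\le h_1$, this follows from parts (a) and (c) of Lemma 4. For $h>h_1$, it follows from (5.8) and parts (a) and (b), since $h^{2\bar\alpha}\le n^{-\varepsilon}/(nh)$. Comparison with (5.9) shows that $\hat h>n^{-\varepsilon}h_*$.

*Step 3: the estimators.* Since $\mathrm{CV}(\hat\gamma,\hat h)\le\mathrm{CV}(\gamma_*,\hat h)$, (5.7) and Step 2 give
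$$\|\hat\gamma-\gamma_*\|\le C\|e\|_\infty+O_\prec\big(\hat h^\kappa+\lambda\hat h^{1/2}+n^{-(\bar\alpha-\beta-1/2)/(2\bar\alpha+1)}\big).\tag{5.10}$$
Also $\hat\gamma(\hat L)-\hat\gamma(L)\prec n^{-1/2}$ and $\hat h\le h_0$. The claims about $D_1$ follow.

For an Archimedean copula, the bound obtained for $D_1$ also applies to $\sup|\hat R-R|$ and $\sup|\hat\chi-\chi|$ on $[0,\hat L(1)]$. Furthermore,
$$N^{-1}\sum_j\Delta_j1_{[X_j\le t]}\,e^{R(L(X_j))}-\chi(A(t))=O_P(n^{-1/2})$$
uniformly in $t$, by (2.4). Since $\chi'$ is bounded below, the same bound applies to $\sup|\hat A-A|$, and hence to $D_2$.

Finally, Lemmas 3 and 4(e) give
$$\|\hat u_{\hat\gamma,\hat h}-u1_J\|\prec\hat h^{\bar\alpha}+\|\hat\gamma-\gamma_*\|\,\hat h^{\beta+1}+(n\hat h)^{-1/2}.\tag{5.11}$$
With (2.4), this proves the claims about $D_3$. □

**Proof of Lemma 3.** We first derive a chain rule for $T_h$. Let $g_1,g_2,\dots$ be finitely many functions with smoothness $\sigma_i\in(1/2,m]$, and let $F$ be smooth.

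For $|t-x|\le h$, write $g_i(t)=P_i(t)+\rho_i(t)$. Here $P_i$ is the Taylor polynomial at $x$ of degree $\lceil\sigma_i\rceil-1$, so that $\rho_i\prec h^{\sigma_i}$. Since $K$ has order $m$,
$$K_h*\rho_i(x)=T_hg_i(x),\qquad T_h[F(P)](x)\prec h^m.$$
Moreover, $F(g)-F(P)=\sum_i\rho_i\bar F_i$, where $\bar F_i$ is the average of the partial derivative $F_i$ over the segment from $P(t)$ to $g(t)$. This average is within $O_\prec(h^{1/2})$ of $F_i(g(x))$. Therefore
$$T_h[F(g)]=\sum_iF_i(g)\,T_hg_i+O_\prec\Big(h^m+\sum_ih^{\sigma_i+1/2}\Big).\tag{5.12}$$
This remains valid when the derivatives of $F$ and the Hölder norms of the $g_i$ are $O_\prec(1)$. In particular,
$$T_hL=\Phi_2T_hB+O_\prec(h^{\beta+3/2}).\tag{5.13}$$

By (5.3), replacing $\hat L$ by $L$ in (2.6) changes $M_*$ by $O_\prec(\zeta)$. It changes $M_\gamma-M_*$ by $O_\prec(\|\delta\|\zeta)$. We make this replacement.

Put $\Gamma(\ell)=\int_0^\ell\gamma_*$ and $z=\log u+\Gamma(L)$. Then $M_*=ue^{-z}T_h[e^z]$. In general,
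$$z=a+(\Psi+\Gamma\circ\Phi)(A,B).$$
By (2.2), the derivative of $\Psi+\Gamma\circ\Phi$ in its second argument is $\Phi_2e$. Applying (5.12) with $g=(a,A,B)$ gives (5.5) with $\lambda=1$. In the analytic Archimedean case, (2.3) gives $z=a+\log\chi'(A)+O(n^{-2})$. Applying (5.12) with $g=(a,A)$ then gives (5.5) with $\lambda=0$.

For (5.4), fix $x$ and put
$$F(y,\ell)=e^{y-z(x)}\Big(\exp\Big\{\int_{L(x)}^\ell\delta\Big\}-1\Big).$$
Then $M_\gamma(x)-M_*(x)=u(x)\,T_h[F(z,L)](x)$. Repeat the argument for (5.12), noting that all derivatives of $F$ are $O_\prec(\|\delta\|)$ on the relevant segments.

There, $F_1\prec\|\delta\|h$. Since $z$ has smoothness $\min(\alpha,\beta+1)>\beta+1/2$, the term involving $z$ is $O_\prec(\|\delta\|h^{\beta+3/2})$. Also $F_2=\delta(L(x))+O_\prec(\|\delta\|h^{1/2})$. Hence
$$T_h[F(z,L)](x)=\delta(L(x))\,T_hL(x)+O_\prec(\|\delta\|h^{\beta+3/2}),$$
and (5.13) completes the proof. □

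**Proof of Lemma 4.** Let $\mathcal K$ be the integral operator with kernel $k_{\gamma,h}$, and let $\mathcal K^T$ be its transpose. Let $\mu_i$ be the signed measure on $[0,1]$ with mass $\Delta_i$ at $X_i$ and density $-u$. The $\mu_i$ are independent and centered. Write $\langle\cdot,\cdot\rangle$ for the bilinear pairing.

Add $\int_Ju^2+2N^{-1}\sum_i\langle\mu_i,u1_J\rangle$ to CV and expand. This gives the stated decomposition, with $Y_\gamma=Y'_\gamma+Y''_\gamma$ and
$$V_\gamma=N^{-2}\sum_i\langle\mathcal K\mu_i,\mathcal K\mu_i\rangle,\qquad Y'_\gamma=\frac2N\sum_i\langle\mu_i,(\mathcal K^T-I)M_\gamma\rangle,$$
$$Y''_\gamma=\sum_{i\ne j}\Big\{\frac{\langle\mathcal K\mu_i,\mathcal K\mu_j\rangle}{N^2}-\frac{2\langle\mu_i,\mathcal K\mu_j\rangle}{N(N-1)}\Big\}.$$

For all complex $\delta$ allowed in Lemma 3 and all $x\in J$,
$$|k_{\gamma,h}(x,t)-K_h(x-t)|\prec h\,|K_h(x-t)|.\tag{5.14}$$
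Thus, for real $\gamma$, $\|\mathcal K\mu_i\|^2\le C/h$ for all $i$. Also $\|\mathcal K\mu_i\|^2\ge c_0/h$ for every uncensored $X_i\in[1/3,2/3]$. This proves (a).

By (5.14), $\mathcal K$ has bounded operator norm and Hilbert–Schmidt norm $O(h^{-1/2})$. The difference of two such operators has operator norm $O_\prec(h)$ and Hilbert–Schmidt norm $O_\prec(h^{1/2})$. Now $Y'_\gamma$ is a centered mean, $Y''_\gamma$ is a degenerate $U$-statistic, and $u$ is bounded. For each fixed $\gamma$, second moments therefore give
$$E|Y'_\gamma|\le Cn^{-1/2}\|M_\gamma\|,\qquad E|Y''_\gamma|\le Cn^{-1}h^{-1/2},\qquad E\Big\|N^{-1}\sum_i\mathcal K\mu_i\Big\|\le C(nh)^{-1/2}.$$
In the same way, for $h\ge h_1$, Lemma 3 gives
$$E|Y'_\gamma-Y'_{\gamma_*}|\prec n^{-1/2}h^{\beta+1},\qquad E|Y''_\gamma-Y''_{\gamma_*}|\prec n^{-1}.$$
Directly from (5.14), $V_\gamma-V_{\gamma_*}\prec n^{-1}$. Note that $n^{-1}\le n^{-1/2}h^{\beta+1}$ when $h\ge h_1$.

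It remains to make these bounds uniform in $\gamma$. Each quantity is an entire function $Z$ of the $d+1$ Chebyshev coefficients of $\delta$, with values in $\mathbb C$ or in $L^2$. For $\gamma\in\mathcal G$, these coefficients lie in the polydisc of radius $4d$.

Suppose that $E\|Z\|\le s$ on the polydisc of radius $8d(d+1)$. Apply Cauchy's formula to each Taylor coefficient of $Z$ and sum. On the smaller polydisc, this gives
$$E\sup\|Z\|\le s\,\Big(1-\frac1{2(d+1)}\Big)^{-(d+1)}\le2s.$$
If $Z(0)=0$, the Schwarz lemma gives in addition $\|Z(\delta)\|\prec\|\delta\|\sup\|Z\|$.

Since $\mathcal H$ has $O(\log n)$ elements, Markov's probability inequality now yields (d) and (e). It also yields (b) and (c), on inserting the bounds for $M_*$ and $M_\gamma$ from Lemma 3. □

**Proof of Theorem 4.2.** Condition (A1) holds almost surely. For $\sigma\in(0,m-1]$, put
$$Z_\sigma(t)=\int_0^t(t-s)^{\sigma-1/2}\,dW(s),\qquad w_\sigma=K*(\cdot)_+^{\sigma-1/2}-(\cdot)_+^{\sigma-1/2}.$$
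On $[h,1-h]$,
$$T_hZ_\sigma(t)=h^{\sigma-1/2}\int_0^1w_\sigma\Big(\frac{t-s}h\Big)\,dW(s).\tag{5.15}$$
The function $w_\sigma$ vanishes below $-1$ and is $O(t^{\sigma-1/2-m})$ at infinity. It is not identically zero near the origin, because it is not smooth there. It lies in $L^1\cap L^2$ whenever $\sigma<m-1/2$, and all of the following holds in that larger range. We apply it with $\sigma=\alpha$ and $\sigma=\beta+1$.

By (5.15), $T_hZ_\sigma(t)$ has variance of exact order $h^{2\sigma}$. Its covariance function is bounded by $h^{2\sigma}$ times a bounded integrable function of $(t-t')/h$. Hence
$$\operatorname{var}\int_I(T_hZ_\sigma)^2\le Ch^{4\sigma+1}|I|.$$

Partition $[h,1-h]$ into equal cells with length between $h^{1/3}/6$ and $h^{1/3}/3$. By Chebyshev's inequality, the probability that some cell integral differs from its mean by more than half is $O(h^{1/3})$. This is summable over dyadic $h$. So almost surely, for all small dyadic $h$, $\int_I(T_hZ_\sigma)^2$ is of exact order $h^{2\sigma}|I|$ whenever $|I|\ge h^{1/3}$.

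The smooth parts of (2.5) contribute only $O(h^m)$ to $T_h$. Taking $\sigma=\alpha$ therefore gives
$$\int_J(T_ha)^2\ge c_0h^{2\alpha}.\tag{5.16}$$

For (A2), write $b=P+\rho$ near $x$, with $P$ the Taylor polynomial. For some $\varepsilon>0$ and all $|t-x|\le h$,
$$e^{b(t)}=e^{P(t)}+e^{b(x)}\rho(t)+O(h^{\beta+\varepsilon}).$$
Integrating from $x$ and applying the kernel gives, uniformly in $x$,
$$T_hB=e^b\,T_h\Big[\int_0^\cdot b\Big]+o(h^{\beta+1}).$$
The integral of $b$ is a smooth function plus a nonzero multiple of a copy of $Z_{\beta+1}$. Thus (A2) holds.

For (A3), condition on $b$. By (5.15) and the convolution inequality, $\int_IT_hZ_\alpha\,T_hB$ is centered Gaussian. Its variance is at most
$$Ch^{2\alpha+1}\int_I(T_hB)^2\le h^{2\alpha+2\beta+3-\varepsilon}|I|$$
for every $\varepsilon>0$ and all small $h$. Gaussian tail bounds and the Borel–Cantelli lemma then give
$$\Big|\int_IT_ha\,T_hB\Big|\le h^{\alpha+\beta+3/2-\varepsilon}|I|^{1/2}$$
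for all intervals with endpoints in $h\mathbb Z$. For $|I|\le h$, the same inequality follows from the uniform bounds on $T_ha$ and $T_hB$. Every interval is a union of at most three intervals of these two kinds. Hence (A3) holds for every $\kappa<\alpha-\beta-1/2$.

Now let the copula be analytic Archimedean. In the proof of Theorem 4.1 we may take $\lambda=0$, $\bar\alpha=\alpha$ and $\kappa=\alpha-\beta-1/2$. The error term in (5.8) becomes $O_\prec(h^{2\alpha+1}+n^{-1})$. By (5.5), (5.16) and Lemma 4(a, b),
$$\min_\gamma\mathrm{CV}(\gamma,h)\ge c_0h^{2\alpha}\qquad\text{for }h\ge h_1.$$
Comparison with (5.9) gives $\hat h\prec n^{-1/(2\alpha+1)}$. With Step 2, (5.10) and (5.11), it follows that $D_1+D_2+D_3\prec n^{-\tau_0}$.

For Clayton copulas we may take $\gamma_*\equiv c$. The constants then depend on the copula only through bounds on finitely many derivatives of $\Phi$ and $\chi$, and lower bounds for $\Phi_1$, $\Phi_2$ and $\chi'$, on a compact set. These bounds are uniform for $c$ in a bounded set. □
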